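# The Price of the Best Bound in Recursive McCormick Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Recursive McCormick Linearization (RML) of a multilinear program should be small and should give a strong linear programming (LP) bound. In this article, we ask how small an RML can be if its bound must equal that of the full linearization, which uses about $3^d/2$ bilinear products for a monomial of degree $d$. For a program with $m$ monomials, we show that every RML reaches this bound after the addition of at most $(d-1)m$ products. In the absence of linear terms, the best bound therefore costs at most a factor $d$ in size, and we prove that it can cost a factor $(1-o(1))d$. We also show that, in fixed degree, the optimal polynomial-time approximation ratio for the smallest RML with the best bound is $\Theta(d)$, unless P = NP. In contrast, size alone can be approximated within $O(d/\log d)$. To our knowledge, this is the first guarantee for minimum-size RMLs that is sublinear in the degree.

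## 1 Introduction

This article studies the conflict between two criteria for linearizing a *multilinear program* (MLP)

$$
\min_{x\in[0,1]^n} f(x)=\sum_{i=1}^m\alpha_i\,x^{J_i},\qquad x^J:=\prod_{j\in J}x_j. \tag{1}
$$

A *Recursive McCormick Linearization* (RML) assembles the monomials of $f$ from products of two factors and relaxes each product by the inequalities of McCormick (1976). Raghunathan, Cardonha, Bergman, and Nohra (2022) represent each product by a *triple*. They give one mixed-integer program (MIP) for an RML with the fewest triples and another for the best LP bound under a budget on the number of triples. Their experiments measure bounds against `Full`, the RML containing all triples.

We say that an RML has *full strength* if its bound equals that of `Full`. Let $\kappa$ be the minimum size of an RML, and let $\kappa^*$ be the minimum size of a full-strength RML. Thus, $\kappa^*$ is the budget beyond which the best-bound MIP stops improving.

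**Example 1.** Let $f(x)=2x_1x_2x_3-x_1x_2-x_2x_3-x_1-x_3$. A minimum-size RML forms $y_{12}$ and $y_{23}$, and then writes $y_{123}$ either as $y_{12}x_3$ or as $x_1y_{23}$. The first choice admits the point $x_1=1$, $x_2=x_3=y_{12}=y_{23}=\frac12$, $y_{123}=0$, of value $-\frac52$. The second choice is symmetric. With both products, the inequalities $y_{123}\ge y_{12}+x_3-1$ and $y_{123}\ge x_1+y_{23}-1$ give the bound $-2=f(1,1,1)$. Hence, $\kappa=3$ and $\kappa^*=4$.

How far apart can $\kappa$ and $\kappa^*$ be, and how well can $\kappa^*$ be approximated? These questions do not seem to have been asked. For an MLP of degree $d$, we obtain the following answers.

- **Price of the Best Bound:** We always have $\kappa^*\le\kappa+(d-1)m$ (Theorem 2). As $d$ grows, there are instances with $\kappa=(1+o(1))m$ and $\kappa^*=(1-o(1))dm$ (Theorem 3), so the leading constant is sharp.
- **Approximation Threshold:** For fixed $d$, a full-strength RML of size $O(d)\kappa^*$ can be found in polynomial time (Corollary 1). Approximating $\kappa^*$ within $(\frac13-o(1))d$ is NP-hard (Theorem 4).
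- **Minimum-Size RML:** For fixed $d$, an RML of size $O(d/\log d)\kappa$ can be found in polynomial time (Theorem 1), whereas the greedy heuristic can lose a factor linear in $d$ (Proposition 1). In large degree, requiring the best bound therefore makes the problem strictly harder to approximate, unless P = NP.

We review related work in §2 and fix the notation in §3. Size alone is treated in §4 and full-strength RMLs in §5. We close with open questions in §6.

## 2 Literature Review

The strength of RMLs has been described through the flower inequalities of Del Pia and Khajavirad (2018), whose separation is NP-hard in unbounded degree (Del Pia et al. 2020). Khajavirad (2023) introduced the extended flower relaxation. She proved that it dominates every RML and can be optimized in polynomial time in fixed degree. The complete edge relaxation of Del Pia and Khajavirad (2025) is stronger still, and its size is exponential in $d$.

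The work closest to §5 is that of Schutte and Walter (2024). They prove that the extended flower relaxation equals the intersection of all projected RMLs, by building a linearization for each flower inequality. They also suggest generating these linearizations within a cutting-plane method. Theorem 2 is a short consequence of their construction and the sparsity of basic dual solutions. Most of §5 is devoted to the matching lower bounds, which must allow for arbitrary sharing of triples among inequalities.

Minimizing size alone is the ensemble computation problem of Garey and Johnson (1979). Raghunathan et al. (2022) study its cubic case through vertex cover. In degree $d$, linearizing each monomial separately gives the ratio $d-1$. For the related model of AND-circuits, in which factors may overlap, Arpe and Manthey (2009) obtain the ratio $d-\frac32$ in general and $1.278$ for $d=3$.

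Our algorithm in §4 repeatedly extracts all-ones submatrices, an idea found in Lupanov (1956) and Feder and Motwani (1995). Those works bound the output in terms of the dimensions and density of the matrix. Our analysis compares it with the optimum of the given instance, with no dependence on $n$ or $m$.

## 3 Triples and LP Bounds

We assume that the sets $J_i$ in (1) are distinct and nonempty, that $|J_i|\le d$ with $d\ge3$, and that every variable occurs in a nonlinear monomial. Let $\mathcal N$ be the family of nonempty subsets of the sets $J_i$.

We use the definitions of Raghunathan et al. (2022). A *triple* $(Y,Y',X)$ is a partition of a set $X\in\mathcal N$, its *head*, into two nonempty sets $Y$ and $Y'$, its *tails*. The order of the tails is irrelevant. An RML is a *proper* set $T$ of triples, meaning that some $T'\subseteq T$ has among its heads every nonlinear $J_i$ and every non-singleton tail of $T'$. Its size is $|T|$. Note that the tails of triples in $T\setminus T'$ need not be heads.

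Each nonlinear monomial is a head and each variable is a tail. Consequently,

$$
m\le3\kappa,\qquad\text{and}\qquad m\le\kappa\ \text{ if $f$ has no linear terms.} \tag{2}
$$

The LP relaxation has a variable $y_X\in[0,1]$ representing $x^X$ for each $X\in\mathcal N$. We work with $u_X=1-y_X$. The McCormick inequalities of a triple then read

$$
u_Y\le u_X,\qquad u_{Y'}\le u_X,\qquad u_X\le u_Y+u_{Y'}. \tag{3}
$$

With $F(u):=-\sum_i\alpha_iu_{J_i}$, the bound of $T$ is

$$
z(T)=f(\mathbf 1)+\min\{F(u): u\in[0,1]^{\mathcal N}\text{ satisfies (3) for all triples of }T\}.
$$

Let $z^*$ be the bound of `Full`. Then $z(T)\le z^*\le f(\mathbf 1)$, and $T$ has full strength if $z(T)=z^*$.

## 4 Approximate Minimum Linearization

This section concerns size alone, so we disregard linear terms. The proofs are in Appendix A.

### 4.1 Greedy Linearization

The heuristic `Greedy` of Raghunathan et al. (2022) repeatedly merges two factors that occur together in the largest number of monomials. Its worst-case ratio has the same order as the trivial ratio $d-1$.

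**Proposition 1.** *For every even $d\ge4$ and every $\varepsilon>0$, there is an MLP of degree $d$ on which `Greedy`, for some choice among ties, uses at least $(d/2-1-\varepsilon)\kappa$ triples.*

### 4.2 Block Linearization

Algorithm 1 instead looks for $t$ variables shared by $t$ monomials, trying larger values of $t$ first. The set $U_i$ holds the indices of $J_i$ not yet assigned to a factor.

> **Algorithm 1: `Block`**
>
> 1. Set $U_i:=J_i$ for every nonlinear monomial $i$.
> 2. For $t=\lceil\ln d\rceil,\dots,2,1$, repeat the following while there are a set $S$ of $t$ indices and a set $I$ of $t$ monomials with $S\subseteq U_i$ for all $i\in I$:
>    - Add $t-1$ triples that build $S$ from its elements.
>    - For each $i\in I$, declare $S$ a factor of $J_i$ and set $U_i:=U_i\setminus S$.
> 3. Build each $J_i$ from its factors, using one triple fewer than the number of factors.

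**Theorem 1.** *`Block` returns an RML of size at most $48\kappa d/\ln d$ in time $m^{O(1)}d^{O(\log d)}$.*

We have not optimized the constant, and the improvement over $d-1$ is asymptotic.

## 5 Full-Strength LP Relaxation

We first show how to complete any RML to full strength. We then prove that neither the size of this completion nor its approximation ratio can be substantially improved.

### 5.1 Completion of an RML

**Theorem 2.** *Every RML $T_0$ is contained in a full-strength RML $T$ with $|T|\le|T_0|+(d-1)m$. Such a $T$ can be computed in time polynomial in $2^d$ and the input size.*

*Proof.* Let $\zeta$ be the minimum of $f(\mathbf 1)+F(u)$ over the $m$ variables $u_{J_i}\in[0,1]$, subject to the extended flower inequalities

$$
u_{J_i}\le\sum_{l\in C}u_{J_l}\qquad\text{whenever } J_i\subseteq\bigcup_{l\in C}J_l. \tag{4}
$$

Given a feasible $u$ and a set $X\in\mathcal N$, let $\bar u_X$ be the smaller of $1$ and the least $u$-weight of a cover of $X$ by monomials. Then $\bar u$ is monotone and subadditive, so it satisfies (3) for every triple. By (4), it agrees with $u$ on the monomials. Hence, $\zeta\ge z^*$.

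This LP has $m$ variables, so a basic optimal dual solution uses at most $m$ inequalities (4). Together with the variable bounds, these already give the value $\zeta$. It suffices to enforce each of them with at most $d-1$ new triples.

For one such inequality, partition $J_i$ into nonempty sets $S_1,\dots,S_q$ with $S_r\subseteq J_{l_r}$, for distinct $l_r\in C$. Add the $q-1$ triples that form the successive unions of these sets. They imply $u_{J_i}\le\sum_r u_{S_r}$.

If $|S_r|\ge2$ and $S_r\ne J_{l_r}$, also add $(S_r,J_{l_r}\setminus S_r,J_{l_r})$, which implies $u_{S_r}\le u_{J_{l_r}}$. For a singleton $S_r$, this inequality already follows from $T_0$. Thus, (4) is implied, and the number of new triples is at most

$$
q-1+|\{r:|S_r|\ge2\}|\le|J_i|-1\le d-1.
$$

We conclude that $z(T)\ge\zeta\ge z^*$.

Finally, (4) can be separated by the set cover dynamic program over the subsets of each $J_i$. The ellipsoid method then yields a basic optimal dual solution in the stated time (Grötschel et al. 1988). ∎

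Applying Theorem 2 to a minimum-size RML and to the output of `Block`, and using (2), gives the following.

**Corollary 1.** *If $f$ has no linear terms, then $\kappa^*\le d\kappa$. For every fixed $d$ and every MLP, a full-strength RML of size at most $48\kappa d/\ln d+(d-1)m$ can be found in polynomial time. This is at most $(3+o(1))d\kappa^*$ in general, and at most $(1+o(1))d\kappa^*$ without linear terms.*

### 5.2 Lower Bounds

The next two theorems follow from Lemmas 1–4 and are proved in §5.4.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $d$, there is an MLP of degree at most $d$, without linear terms, such that $\kappa\le(1+\varepsilon)m$ and $\kappa^*\ge(1-\varepsilon)dm$.*

**Theorem 4.** *For every $\varepsilon\in(0,\frac13)$ and every sufficiently large fixed $d$, it is NP-hard to approximate $\kappa^*$ within a factor $(\frac13-\varepsilon)d$ for MLPs of degree at most $d$. This holds even with polynomially bounded integer coefficients.*

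**The set system.** Fix an integer $\gamma\ge3$ and let $h=\lfloor d/2\rfloor-1$. For large $h$, there is a bipartite graph $\Gamma\subseteq[h]\times[h]$ with $|\Gamma|\ge\gamma h$ edges and no cycle of length less than $\gamma$. This follows from the deletion argument of Erdős (1959). With edge probability $2\gamma/h$, the expected number of edges is $2\gamma h$, while the expected number of short cycles is bounded independently of $h$.

Let $p\ge4h$. We take an index $0$ and $2p$ disjoint $h\times h$ arrays of further indices, $a^1,\dots,a^p,b^1,\dots,b^p$. A *gadget* is a tuple $g=(i,j,\lambda,\mu)$ with $i,j\in[p]$ and $(\lambda,\mu)\in\Gamma$. There are $M=p^2|\Gamma|$ gadgets. For $\ell\in[h]$, define

$$
S_{g\ell}=\{a^i_{\lambda\ell},b^j_{\mu\ell}\},\qquad
G_g=\bigcup_{\ell\in[h]}S_{g\ell},\qquad
N_{ij\ell}=\{0\}\cup\{a^i_{\nu\ell},\,b^j_{\nu\ell}:\nu\in[h]\}.
$$

We call $S_{g\ell}$ a *pair* of $g$ and $N_{ij\ell}$ a *column set*. Thus, $G_g$ joins two rows, and $N_{ij\ell}$ joins two columns and the index $0$. Each pair lies in exactly one $G_g$ and exactly one column set. The pairs inside a column set form a copy of $\Gamma$. The number of column sets is $p^2h\le M/\gamma$.

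**The objectives.** A *clause* $(B,N)$ consists of a *premise* $B$ and a *conclusion* $N\supset B$. For a set $\mathcal C$ of clauses, a family $\mathcal G$ of *goals*, and positive integers $W$ and $\Lambda$, we take

$$
f(x)=W\sum_{(B,N)\in\mathcal C}(x^B-x^N)+\sum_{P\in\mathcal G}(x^P-\Lambda x_0).
$$

Writing $u_j$ for $u_{\{j\}}$, we have

$$
F(u)=W\sum_{(B,N)\in\mathcal C}(u_N-u_B)+\sum_{P\in\mathcal G}(\Lambda u_0-u_P). \tag{5}
$$

We use two instances. For the analysis, each conclusion receives a *weight*. Both instances contain all clauses $(\{0\},N_{ij\ell})$, with weight $1$.

*Instance I* has no other clauses. Its goals are the sets $P_g:=G_g$, with $\Lambda=h$ and $W=|\Gamma|$. The linear terms cancel, leaving

$$
f=\sum_gx^{G_g}-|\Gamma|\sum_{i,j,\ell}x^{N_{ij\ell}}.
$$

*Instance II* depends on a hypergraph $(V,E)$. Let $p$ be the least multiple of $|V|$ that is at least $4h$ and at least $|V|+\sum_{e\in E}|e|$. Order the gadgets so that consecutive sets $G_g$ are disjoint. To do so, take the edges of $\Gamma$ in turn, and for each edge and each shift $s=0,\dots,p-1$, list $(i,j)=(i,i+s\bmod p)$ for $i=1,\dots,p$.

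Cut this list into chains $g(v,1),\dots,g(v,R)$, one for each $v\in V$, where $R=M/|V|$. Introduce indices $w_{v,0},\dots,w_{v,R}$ for $v\in V$ and $c_e$ for $e\in E$. For $g=g(v,r)$, let

$$
P_g=G_g\cup\{w_{v,r-1}\},\qquad Q_g=P_g\cup\{w_{v,r}\}.
$$

Add the following clauses.

| Premise | Conclusion | Weight | Range |
|---|---|---|---|
| $\{0\}$ | $\{0,w_{v,0}\}$ | $1$ | $v\in V$ |
| $P_g$ | $Q_g$ | $1+rh$ | $g=g(v,r)$ |
| $\{w_{v,R}\}$ | $\{w_{v,R},c_e\}$ | $1+Rh$ | $v\in e\in E$ |

The goals are the singletons $\{c_e\}$, with $\Lambda=1+Rh$ and $W=(R+2)|E|$. Both instances have degree at most $2h+2\le d$.

**Small linearizations.** Let $T_0$ build all rows and columns of the arrays, which takes at most $4ph^2\le M/\gamma$ triples. It then builds each $G_g$ with one triple, and each column set with two, adding the index $0$ last. In Instance II, it also builds $P_g$ from $G_g$, builds $Q_g$ from $P_g$, and builds the two-element conclusions. Therefore,

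$$
|T_0|\le(1+3/\gamma)M\ \text{ in Instance I},\qquad |T_0|\le(3+4/\gamma)M\ \text{ in Instance II}. \tag{6}
$$

For a gadget $g=(i,j,\lambda,\mu)$, let $T_g$ consist of $h-1$ triples that build $G_g$ from its pairs and the $h$ triples $(S_{g\ell},N_{ij\ell}\setminus S_{g\ell},N_{ij\ell})$. These imply

$$
u_{G_g}\le\sum_{\ell\in[h]}u_{N_{ij\ell}}. \tag{7}
$$

**Lemma 1.** *In both instances, $z^*=f(\mathbf 1)$. In Instance II, a vertex cover $C$ of $(V,E)$ yields a full-strength RML of size at most $|T_0|+2hR|C|$.*

*Proof.* In Instance I, summing (7) over all gadgets gives $F(u)\ge0$.

In Instance II, add to $T_0$ the sets $T_{g(v,r)}$ for $v\in C$ and $r\in[R]$. Each premise is a tail of a triple of $T_0$ whose head is the corresponding conclusion. Hence, all differences $u_N-u_B$ in (5) are nonnegative. Let $\Delta$ be their sum. For $v\in C$ and $g=g(v,r)$, inequalities (3) and (7) give

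$$
u_{w_{v,r}}\le u_{Q_g}\le u_{w_{v,r-1}}+u_{G_g}+(u_{Q_g}-u_{P_g})\le u_{w_{v,r-1}}+hu_0+\Delta.
$$

Likewise, $u_{w_{v,0}}\le u_0+\Delta$, and $u_{c_e}\le u_{w_{v,R}}+\Delta$ for $v\in e$. Since $C$ meets every $e$, we obtain $u_{c_e}\le\Lambda u_0+(R+2)\Delta$ for all $e\in E$. By (5) and the choice of $W$, we have $F(u)\ge0$.

In both cases the bound is $f(\mathbf 1)$, which no RML exceeds. ∎

### 5.3 Certificates

For $X\in\mathcal N$, let $\psi(X)$ be the least total weight of a cover of $X$ by conclusions. The function $\psi$ takes positive integer values and is monotone and subadditive.

For $X\subseteq P_g$, let $\pi(X)$ be the number of pairs of $g$ that meet $X$. We claim that

$$
\psi(X)=\begin{cases}\pi(X)&\text{if }X\subseteq G_g,\\ \pi(X)+1+(r-1)h&\text{if }g=g(v,r)\text{ and }w_{v,r-1}\in X.\end{cases} \tag{8}
$$

For the first case, each pair lies in a column set, and a column set meets at most one pair of $g$. Every other conclusion meeting $G_g$ has weight greater than $h$. For the second case, only two conclusions contain $w_{v,r-1}$. One is $Q_g$, of weight $1+rh$. The other has weight $1+(r-1)h$ and is disjoint from $G_g$.

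It follows from (8) and the table that the weight of each conclusion equals the $\psi$-value of its premise. By monotonicity, $\psi(B)=\psi(N)$ for every clause. Moreover, $\psi(\{0\})=1$ and $\psi(P)=\Lambda$ for every goal.

Now fix any RML $T$. Starting with $\{0\}$, we *certify* new sets one at a time by the following rules, until none applies.

- **Rule 1.** Certify the conclusion of a clause whose premise is certified.
- **Rule 2.** Certify a tail $Y$ of a triple of $T$ whose head $X$ is certified, if $\psi(Y)=\psi(X)$.
- **Rule 3.** Certify the head $X$ of a triple of $T$ whose tails $Y,Y'$ are certified, if $\psi(X)=\psi(Y)+\psi(Y')$.

We fix one run of this process. Every certified set other than $\{0\}$ then has a unique justification, which uses only earlier sets.

**Lemma 2.** *If $T$ has full strength, then every goal is certified.*

*Proof.* Let $\varphi(X)=\psi(X)$ if $X$ is certified, and $\varphi(X)=\psi(X)+1$ otherwise. Consider a triple $(Y,Y',X)\in T$. Since $\psi$ is integral and satisfies (3), the inequality $\varphi(Y)\le\varphi(X)$ could fail only if Rule 2 still applied. The same holds for $Y'$. Similarly, $\varphi(X)\le\varphi(Y)+\varphi(Y')$ could fail only if Rule 3 still applied. Thus, $u=\theta\varphi$ is feasible for small $\theta>0$.

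By Rule 1, $\varphi(N)\le\varphi(B)$ for every clause. A goal contributes $0$ to (5) if it is certified and $-\theta$ otherwise. An uncertified goal would therefore give $z(T)<f(\mathbf 1)=z^*$. ∎

**Lemma 3.** *In Instance II, the following hold.*

1. *If a set containing $w_{v,r}$ is certified, then $P_{g(v,r')}$ is certified earlier for every $1\le r'\le r$.*
2. *If $\{c_e\}$ is certified, then $\{w_{v,R}\}$ is certified for some $v\in e$.*

*Proof.* Rules 2 and 3 introduce no index that is absent from all earlier sets. Hence, the first certified set meeting $\{w_{v,r'},\dots,w_{v,R}\}$ comes from a clause whose conclusion meets this set and whose premise does not. The only such clause has premise $P_{g(v,r')}$. The second statement follows in the same way from the first certified set containing $c_e$. ∎

The next lemma shows that each certified gadget needs almost $2h$ triples, however the triples are shared.

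**Lemma 4.** *If $P_g$ is certified for $s$ gadgets $g$, then $|T|\ge s\bigl(2h(1-1/\gamma)-1\bigr)$.*

*Proof.* We count two disjoint families of triples.

*Triples inside gadgets.* Fix one of the $s$ gadgets $g$. Call a set $X\subseteq P_g$ *whole* if $X\cap G_g$ is a nonempty union of pairs. Let $X$ be a whole set that is certified no later than $P_g$ and is not a single pair. Then $X$ lies in no column set. The only monomials containing it are $P_g$ and, in Instance II, $Q_g$.

The set $X$ is not a conclusion, so it was not certified by Rule 1. Suppose that it was certified by Rule 2, from an earlier set $X'\supsetneq X$. In Instance II, Lemma 3 shows that $X'$ omits the index in $Q_g\setminus P_g$. Thus, $X'\subseteq P_g$ in both instances. Since $X$ is whole, (8) gives $\psi(X')>\psi(X)$, a contradiction.

Therefore, $X$ was certified by Rule 3, from tails $Y$ and $Y'$. By (8), the difference $\psi(Y)+\psi(Y')-\psi(X)$ counts the pairs split between the tails, so no pair is split. Each tail is thus whole or equal to the singleton $P_g\setminus G_g$.

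Applying this argument recursively from $P_g$ shows that all $h$ pairs of $g$ are certified. It also produces at least $h-1$ triples. Their heads lie in no column set and in no $P_{g'}$ with $g'\ne g$. This accounts for $s(h-1)$ distinct triples.

*Triples inside column sets.* Each of the $sh$ pairs just found has $\psi$-value $1$, and no set of $\psi$-value $1$ can be certified by Rule 3. Following justifications backward from a pair therefore gives an increasing chain of sets, linked by Rule 2. It ends at a conclusion of $\psi$-value $1$, which must be the column set containing the pair.

Fix a column set $N$ at which some of these chains end. Since justifications are unique, the chains form a tree with root $N$, whose nodes alternate between sets and triples. The children of a set are triples with that head. The children of a triple are one or both of its tails. The leaves are distinct pairs, that is, distinct edges of a copy of $\Gamma$.

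For a node $\nu$, let $X_\nu$ be the set itself or the head of the triple. Let $\tau_\nu$ and $q_\nu$ count the triples and the leaves in its subtree, including $\nu$, and put

$$
\operatorname{ex}(\nu)=\tau_\nu-(1-2/\gamma)q_\nu.
$$

Call $\nu$ *deficient* if $\operatorname{ex}(\nu)<0$. We show by induction that, for every deficient node,

$$
X_\nu\text{ is partitioned by some leaves of its subtree, and }\operatorname{ex}(\nu)\ge|X_\nu|/\gamma-1. \tag{9}
$$

Note that (9) forces $|X_\nu|<\gamma$.

- A leaf has $\operatorname{ex}(\nu)=2/\gamma-1$, so (9) holds.
- At a triple, $\operatorname{ex}(\nu)$ is $1$ plus the sum over its children, each of which contributes at least $-1$. A deficient triple therefore has two deficient children. Their partitions combine into a partition of the head, and adding their bounds gives (9).
- At an internal set $X$, $\operatorname{ex}(\nu)$ is the sum over its children. Two deficient children would give two edge-disjoint perfect matchings of $X$ in the copy of $\Gamma$. Their union would contain a cycle of length at most $|X|<\gamma$. Hence, a deficient set has exactly one deficient child and inherits (9) from it.

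The root contains the index $0$, so it cannot be partitioned into pairs and is not deficient. Every head in the tree contains a pair of $N$, so trees of different column sets share no triples. Together, the trees contain at least $(1-2/\gamma)sh$ triples. Adding the two counts proves the lemma. ∎

### 5.4 Proofs of the Lower Bounds

*Proof of Theorem 3.* Instance I has $m=M+p^2h$ monomials, so $M\le m\le(1+1/\gamma)M$. By (6), $\kappa\le(1+3/\gamma)m$. By Lemmas 2 and 4,

$$
\kappa^*\ge M\bigl(2h(1-1/\gamma)-1\bigr).
$$

Since $2h\ge d-3$, the result follows by choosing first $\gamma$ and then $d$ sufficiently large. ∎

*Proof of Theorem 4.* We use the following theorem of Dinur et al. (2005), in the unweighted form obtained by duplicating vertices. For every $\delta\in(0,\frac12)$, it is NP-hard to distinguish hypergraphs $(V,E)$ with a vertex cover of size at most $\delta|V|$ from those in which every vertex cover has size at least $(1-\delta)|V|$.

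Take $\delta=1/(2h\gamma)$ and construct Instance II. For fixed $d$ and $\gamma$, this takes polynomial time and produces polynomially bounded integer coefficients. In the first case, Lemma 1 and (6) give

$$
\kappa^*\le(3+4/\gamma)M+2h\delta M=(3+5/\gamma)M.
$$

In the second case, let $T$ be any full-strength RML. By Lemmas 2 and 3, the vertices $v$ for which all of $P_{g(v,1)},\dots,P_{g(v,R)}$ are certified form a vertex cover. Thus, at least $(1-\delta)M$ sets $P_g$ are certified, and Lemma 4 gives

$$
\kappa^*\ge(1-\delta)M\bigl(2h(1-1/\gamma)-1\bigr).
$$

The ratio of the two bounds exceeds $(\frac13-\varepsilon)d$ when first $\gamma$ and then $d$ are sufficiently large. ∎

## 6 Conclusion and Future Work

For a given objective, at most $2(d-1)m$ triples suffice to match the full linearization. Without linear terms, the worst-case ratio between the smallest such RML and the smallest RML overall is $(1-o(1))d$. The optimal approximation ratio for the first quantity is $\Theta(d)$ unless P = NP, whereas the second admits the ratio $O(d/\log d)$.

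We have not determined the leading constant of the approximation threshold, and we do not know whether $d/\log d$ is optimal for size alone in fixed degree. Our lower bounds require large $d$, and we have run no experiments. It would be useful to know the exact price of the best bound in degrees three and four, and how many triples the completion adds on standard benchmarks.

## A Proofs of Section 4

*Proof of Proposition 1.* Let $h=d/2$ and let $q>h$ be prime. Take indices $a_{\ell,s}$ and $b_{\ell,s}$ for $\ell\in[h]$ and $s\in\mathbb F_q$. For each $\xi\in\mathbb F_q^4$, take the monomial with index set

$$
\{a_{\ell,\,\xi_1+\ell\xi_2}:\ell\in[h]\}\cup\{b_{\ell,\,\xi_3+\ell\xi_4}:\ell\in[h]\}.
$$

Building the $2q^2$ halves first shows that $\kappa\le q^4+2hq^2$.

Any two indices occur together in either $0$ or $q^2$ monomials, so no two factors ever occur together in more than $q^2$. Therefore, `Greedy` may begin by merging $a_{\ell,s}$ with $b_{\ell,s'}$ for all $\ell,s,s'$, since each of these merges applies to exactly $q^2$ monomials when its turn comes. Each monomial then has $h$ factors, any two of which determine $\xi$. No further triple can be shared, so `Greedy` uses at least $(h-1)q^4$ triples. Taking $q$ large proves the claim. ∎

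*Proof of Theorem 1.* The phase $t=1$ empties every $U_i$, so the output $T$ is an RML. There are at most $md$ extractions and at most $md^{\lceil\ln d\rceil}$ candidate sets $S$ for each, which gives the running time.

Consider the incidence matrix of the nonlinear monomials and the variables. Let $\sigma$ be its number of ones, and put

$$
\rho=\sigma/\kappa,\qquad L=\tfrac12\ln\rho,\qquad D=\lfloor\sqrt\rho\rfloor.
$$

Then $1<\rho\le d$ and $e^L/2\le D\le e^L$.

We first use a minimum-size RML to decompose the matrix. By minimality, each of its non-singleton tails is also a head. Place a token labeled $i$ on each nonlinear $J_i$, and process the heads in order of decreasing cardinality. At a head $X$, group the tokens into as many *bundles* of exactly $D$ tokens as possible, and leave the bundles there. Replace each of the at most $D-1$ other tokens by two tokens with the same label, one on each tail of a triple with head $X$.

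At all times, the sets carrying label $i$ partition $J_i$. Hence, a bundle on $X$ defines a $D\times|X|$ all-ones submatrix, and different bundles use disjoint entries. The number of tokens starts at no more than $\kappa$ and grows by at most $D-1$ per head, so it ends at no more than $D\kappa$. Consequently, there are at most $\kappa$ bundles, their widths sum to at most $\sigma/D$, and at most $D\kappa$ ones lie outside them.

Let $r_t=\sum_i|U_i|$ at the end of phase $t\ge2$. The ones remaining at that point contain no $t\times t$ all-ones submatrix. By the theorem of Kővári, Sós, and Turán (1954), a $D\times b$ matrix with this property has at most $(t-1)^{1/t}Db^{1-1/t}+(t-1)b$ ones. We sum this bound over the bundles, using $(t-1)^{1/t}\le2$ and the concavity of $b^{1-1/t}$:

$$
r_t\le D\kappa+2D\kappa^{1/t}\Bigl(\frac\sigma D\Bigr)^{1-1/t}+(t-1)\frac\sigma D
\le\sigma\bigl(2e^{-L/t}+(2t-1)e^{-L}\bigr). \tag{10}
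$$

An extraction in phase $t$ removes $t^2$ ones. It accounts for at most $t-1$ triples in Step 2 and $t$ triples in Step 3, so it suffices to charge $2/t$ to each one removed. Let $t_1=\lceil L\rceil\le\lceil\ln d\rceil$. A one removed in a phase $t\ge t_1$ is charged at most $2/t_1$. A one removed in a phase $t<t_1$ is counted in $r_{t+1},\dots,r_{t_1}$, and

$$
\frac2t=\frac2{t_1}+\sum_{s=t+1}^{t_1}\frac2{s(s-1)}.
$$

Therefore,

$$
|T|\le\frac{2\sigma}{t_1}+\sum_{t=2}^{t_1}\frac{2r_t}{t(t-1)}.
$$

By (10) and the inequality $e^{-x}\le2/x^2$, each term of the sum is at most $(16+6)\sigma/L^2$. There are at most $L$ terms, so

$$
|T|\le\frac{24\sigma}{L}=\frac{48\kappa\rho}{\ln\rho}.
$$

If $\rho\ge e$, then $\rho/\ln\rho\le d/\ln d$. If $\rho<e$, the charging argument gives $|T|\le2\sigma<2e\kappa$. In both cases, $|T|\le48\kappa d/\ln d$. ∎
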